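# A Short Convergence Proof for the Inexact Spectral Bundle Method with Bounded or Safeguarded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence of Lin's inexact spectral bundle method for convex quadratic semidefinite programming. We assume that the metrics are uniformly bounded and uniformly positive definite, that the eigenvalue tolerances tend to zero, and that the proximal weights are bounded or obey the safeguard used in Lin's implementation. The stability centers then converge to a minimizer of the dual eigenvalue function if one exists. Otherwise they diverge while their values decrease to the infimum. Some condition on the weights is necessary. Lin's main theorem is printed without a sufficient one, and an example with matrices of order two shows that it is false in that form.

*Key words and phrases.* Semidefinite programming, inexact spectral bundle method, variable metric, global convergence, error bound.

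## 1. Introduction

**1.1. Overview.** Convex quadratic semidefinite programming is the problem

$$
\text{(P)}\qquad \min\ \{\langle X,\mathcal Q(X)\rangle/2+\langle C,X\rangle \mid \mathcal A(X)=b,\ X\succeq0\}
$$

over the space $\mathcal S^n$ of symmetric matrices. Here $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal S^n\to\mathbb R^m$ is linear. Suppose that the constraints fix the trace of $X$ at $a>0$, as they do for correlation matrices. Lagrange duality then leads to the following problem in $x=(X;y)\in\mathcal S^n\times\mathbb R^m$:

$$
\text{(E)}\qquad \min_x\ f(x):=a\lambda_1(G(x))+b^Ty+\langle X,\mathcal Q(X)\rangle/2,
\qquad G(x):=-C-\mathcal A^*(y)-\mathcal Q(X).
$$

Lin [12] extended the spectral bundle method of Helmberg and Rendl [7] to (E). Iteration $k$ computes the largest eigenvalue up to a tolerance $\delta_k$, and its proximal term involves a weight $u_k$ and a metric $M_k$. The main result [12, Theorem 3.1] assumes that $\delta_k\to0$ and that $M_k$ converges to a positive definite operator. Its conclusion about the stability centers $\hat x^k$ is the following.

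> **(GC)** Either $\hat x^k$ converges to a minimizer of $f$, or $f$ has no minimizer and $\|\hat x^k\|\to\infty$. In both cases $f(\hat x^k)\downarrow\inf f$.

**As printed, that theorem is false.** Its weight rule allows $u_k$ to grow so fast that the method stalls (Example 4.1). We prove instead that, for any weights the method may choose, (GC) can fail in only one way: the weights are unbounded and the centers converge to a nonoptimal point (Theorem 3.1). Hence (GC) holds under the cap on the weights that Lin imposes in [12, Theorem 3.2]. It also holds under the weight rule implemented in [12, Section 4] (Corollary 3.1). Theorem 3.2 of [12], which allows positive limiting tolerances, follows exactly as printed (Corollary 3.2).

We use no constraint qualification, and we weaken the convergence of $M_k$ to the following assumption.

**(A)** There are $0<\alpha\le\beta$ such that $\alpha I\preceq M_k\preceq\beta I$ for all $k$.

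Three observations make the proof short.

1. A step that passes the inexact descent test also passes the exact one. Thus no series of eigenvalue errors has to be controlled.
2. The null steps are handled by one inequality for the value of the dual subproblem. It needs no minimax theorem, no bound on the trial points and no case distinction on the weights.
3. The length of a descent step has a bound in which the weight cancels. Summing it gives boundedness and convergence of the centers together.

The third observation also closes a gap. The proof of [12, Proposition 3.6] deletes the null steps and then treats $u_kM_k$ as nonincreasing, although the deleted steps may increase it.

The closest earlier work is as follows. The classical analysis of proximal bundle methods is in [4, 9], and a general theory for inexact oracles is in [15]. The most streamlined analyses we know [5, 6, 11] use exact evaluations and a scalar proximal parameter, and assume that a minimizer exists. Our null-step estimate is a form of the classical one. It amounts to a conditional gradient step in the dual; see [10]. The safeguard on the weights, and the idea of its analysis, are due to Kiwiel [9].

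Summing step lengths against a power of the objective gap goes back to Łojasiewicz; see [1, 3]. Xu, Li and Pong [17] recently applied this technique to bundle methods, assuming bounded level sets and bounded scalar proximal parameters. We avoid both restrictions at this step by using an error bound that grows linearly in $\|x\|$. The algebraic part of its proof follows Hörmander [8], and related bounds for matrix inequalities are in [14, 16]. The only result we import beyond elementary convexity and linear algebra is the Tarski–Seidenberg theorem. It is needed only when $M_k$ varies (Remark 3.1).

Section 2 collects the properties of $f$. Section 3 states the algorithm and proves its convergence. Section 4 contains the counterexample, and Section 5 concludes.

**1.2. Basic notation and terminology.** The space $\mathcal S^n\times\mathbb R^m$ carries its usual inner product and norm, and $\|x\|_H^2=\langle x,Hx\rangle$. The largest eigenvalue is denoted by $\lambda_1$. The letter $c$ stands for positive constants that may change from line to line but do not depend on $k$, $t$ or $x$. All references to [12] concern the preprint of 2010.

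A set is *semialgebraic* if it is a finite union of sets, each defined by finitely many polynomial equations and strict polynomial inequalities. The Tarski–Seidenberg theorem [2, Section 2.2] states that a set defined from real polynomial inequalities by finitely many logical connectives and quantifiers over real variables is semialgebraic.

## 2. The eigenvalue function

Let $\mathcal W=\{W\succeq0\mid \operatorname{tr}W=a\}$. Then $f$ is the maximum of a family of convex quadratics:

$$
f=\max_{W\in\mathcal W}f_W,\qquad f_W(x):=\langle W,G(x)\rangle+b^Ty+\langle X,\mathcal Q(X)\rangle/2 .
$$

Each difference $f_V-f_W$ is affine, and $\mathcal W$ is compact. So there is $\Lambda>0$ such that

$$
f_V-f_W\ \text{ and }\ f-f_W\ \text{ are $\Lambda$-Lipschitz for all }V,W\in\mathcal W. \tag{2.1}
$$

An *evaluation* at $x$ with tolerance $\delta$ returns a matrix $V\in\mathcal W$, the number $l=f_V(x)$, and a number $\epsilon\in[0,\delta]$ such that

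$$
l\le f(x)\le l+\epsilon .
$$

In [12], following [13], this is done with a *Ritz vector*. That is a unit vector $\xi$ whose Rayleigh quotient $\lambda=\xi^TG(x)\xi$ is at least as close to $\lambda_1(G(x))$ as to any other eigenvalue. One takes $V=a\xi\xi^T$ and $\epsilon=a\|G(x)\xi-\lambda\xi\|$. This is an evaluation, because the residual is at least the distance from $\lambda$ to the spectrum.

**Proposition 2.1.** *Let $S=\{x\mid f(x)\le\bar f\}$ be a nonempty level set. There are $c>0$ and $\rho\in(0,1/2]$ such that*

$$
\operatorname{dist}(x,S)\le c\,(1+\|x\|)\,(f(x)-\bar f)^\rho\qquad\text{whenever } f(x)>\bar f .
$$

*Proof.* Fix $z\in S$. For $t>0$, consider the bounded function

$$
\psi(t)=\sup\Big\{\frac{\operatorname{dist}(x,S)}{1+\|x\|}\ \Big|\ f(x)\le\bar f+t\Big\}.
$$

We claim that $\psi(t)\to0$ as $t\downarrow0$. Otherwise the quotient stays above a positive constant along a sequence $x_j$ with $\limsup f(x_j)\le\bar f$. Any cluster point of this sequence would lie in $S$. So $\|x_j\|\to\infty$, and we may assume that $x_j/\|x_j\|\to w$. For fixed $r\ge0$, the point $z+r(x_j-z)/\|x_j\|$ eventually lies between $z$ and $x_j$. By convexity its limit $z+rw$ lies in $S$. Hence $\operatorname{dist}(x_j,S)\le\big\|x_j-z-\|x_j\|w\big\|=o(\|x_j\|)$, a contradiction.

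By the Tarski–Seidenberg theorem, the graph of $\psi$ is semialgebraic. It has no interior point, so a nonzero polynomial $p(t,r)$ vanishes on it. After dividing by a power of $t$, we may assume that $p(0,\cdot)\not\equiv0$. Then, for some integer $q\ge2$ and all small $t$,

$$
\psi(t)^q\le c\,|p(0,\psi(t))|=c\,|p(0,\psi(t))-p(t,\psi(t))|\le c\,t .
$$

Since $\psi$ is bounded, $\psi(t)\le ct^{1/q}$ for all $t>0$. ∎

## 3. The algorithm and its convergence

**3.1. The algorithm.** Put $H_k=u_kM_k$ and

$$
L_k(x,W)=f_W(x)+\tfrac12\|x-\hat x^k\|_{H_k}^2 .
$$

Algorithm 3.1 of [12], with stopping tolerance zero, is an instance of the following scheme. We leave open the shape of the sets $\mathcal W_k$ and the rule for raising $u_k$.

**Algorithm 3.1.** Choose $\hat x^0$, $m_L\in(0,1)$, $\delta_0\ge0$, $u_0\ge u_{\min}>0$, $M_0\succ0$ and a nonempty compact convex set $\mathcal W_0\subseteq\mathcal W$. Evaluate at $\hat x^0$ with tolerance $\delta_0$ to obtain $(\hat l_0,\hat\epsilon_0)$. For $k=0,1,\dots$, proceed as follows.

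1. **(Trial point)** Let $W^{k+1}$ maximize $\min_xL_k(x,W)$ over $W\in\mathcal W_k$, and let $x^{k+1}$ minimize $L_k(\cdot,W^{k+1})$. Set $\vartheta_k=\hat l_k-f_{W^{k+1}}(x^{k+1})$.
2. **(Evaluation)** Evaluate at $x^{k+1}$ with tolerance $\delta_k$ to obtain $(V^{k+1},l_{k+1},\epsilon_{k+1})$.
3. **(Stopping test)** Stop if $x^{k+1}=\hat x^k$ and $\min\{l_{k+1}+\epsilon_{k+1},\ \hat l_k+\hat\epsilon_k\}\le f_{W^{k+1}}(x^{k+1})$.
4. **(Descent step)** If $l_{k+1}+\epsilon_{k+1}\le\hat l_k-m_L\vartheta_k$, set $(\hat x^{k+1},\hat l_{k+1},\hat\epsilon_{k+1})=(x^{k+1},l_{k+1},\epsilon_{k+1})$. Choose $u_{k+1}\in[u_{\min},u_k]$ and $0\prec M_{k+1}\preceq M_k$.
5. **(Null step)** Otherwise keep the center. If $\hat\epsilon_k>10\delta_k$, evaluate there again with tolerance $\delta_k$ to obtain $(\hat l_{k+1},\hat\epsilon_{k+1})$; if not, keep the old pair. Choose $u_{k+1}\ge u_k$ and $M_{k+1}\succeq M_k$.
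6. **(Update)** Choose $\delta_{k+1}\in[0,\delta_k]$ and a compact convex set $\mathcal W_{k+1}\subseteq\mathcal W$ that contains $W^{k+1}$ and $V^{k+1}$.

At every iteration,

$$
\hat l_k\le f(\hat x^k)\le\hat l_k+\hat\epsilon_k,\qquad \hat\epsilon_{k+1}\le10\delta_k. \tag{3.1}
$$

**3.2. Convergence analysis.** Assume (A) from now on, and put $\mu=\alpha u_{\min}$. Define

$$
d^k=x^{k+1}-\hat x^k,\qquad g^k=-H_kd^k,\qquad v_k=f(\hat x^k)-f_{W^{k+1}}(x^{k+1}).
$$

The number $v_k$ is the decrease that would be predicted if $f(\hat x^k)$ were known exactly. By step 1, $g^k$ is the gradient of $f_{W^{k+1}}$ at $x^{k+1}$. Thus $f(z)\ge f_{W^{k+1}}(x^{k+1})+\langle g^k,z-x^{k+1}\rangle$, that is,

$$
f(\hat x^k)-f(z)\le v_k-\|d^k\|_{H_k}^2+\langle g^k,\hat x^k-z\rangle\qquad\text{for all }z. \tag{3.2}
$$

Taking $z=\hat x^k$ and using (A), we get

$$
\alpha u_k\|d^k\|^2\le\|d^k\|_{H_k}^2\le v_k,\qquad \|g^k\|\le\beta u_k\|d^k\|. \tag{3.3}
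$$

At a descent step, the test in step 4 and (3.1) give

$$
f(\hat x^{k+1})\le(1-m_L)\hat l_k+m_Lf_{W^{k+1}}(x^{k+1})\le f(\hat x^k)-m_Lv_k. \tag{3.4}
$$

This is the descent test of the exact method. In particular, on an infinite run $f(\hat x^k)$ decreases to a limit $\bar f\in[-\infty,\infty)$.

We first consider a final sequence of null steps.

**Proposition 3.1.** *Suppose that the run is infinite and all steps from $N$ on are null. Let $\delta=\lim\delta_k$. Then $\limsup\vartheta_k\le\delta/(1-m_L)$.*

*Proof.* For $k\ge N$, set

$$
\phi_k=L_k(x^{k+1},W^{k+1})\le f(\hat x^N),\qquad \gamma_k=(f_{V^{k+1}}-f_{W^{k+1}})(x^{k+1}).
$$

The descent test fails, so $(1-m_L)\vartheta_k<\gamma_k+\delta_k$. It therefore suffices to show that $\limsup\gamma_k\le0$.

For $t\in[0,1]$, the matrix $W_t=(1-t)W^{k+1}+tV^{k+1}$ belongs to $\mathcal W_{k+1}$. Also $L_{k+1}\ge L_k$, and $L_k(\cdot,W^{k+1})$ is $\mu$-strongly convex. By (2.1), every $x$ satisfies, with $r=\|x-x^{k+1}\|$,

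$$
L_{k+1}(x,W_t)\ge L_k(x,W^{k+1})+t(f_{V^{k+1}}-f_{W^{k+1}})(x)\ge\phi_k+\tfrac\mu2r^2+t\gamma_k-t\Lambda r .
$$

Minimizing over $x$ and using step 1, we obtain

$$
\phi_{k+1}-\phi_k\ge t\gamma_k-t^2\Lambda^2/(2\mu).
$$

The choice $t=0$ shows that $\phi_k$ is nondecreasing, hence convergent. So $\limsup\gamma_k\le t\Lambda^2/(2\mu)$ for every $t\in(0,1]$. Let $t\downarrow0$. ∎

Next we consider the motion of the centers.

**Proposition 3.2.** *Suppose that the run is infinite and $S=\{x\mid f(x)\le\bar f\}$ is nonempty. Then $\sum_k\|\hat x^{k+1}-\hat x^k\|<\infty$.*

*Proof.* Put $\Delta_k=f(\hat x^k)-\bar f$ and $R_k=1+\|\hat x^k\|$. Consider a descent step with $d^k\ne0$. By (3.3) and (3.4),

$$
0<\mu\|d^k\|^2\le v_k\le(\Delta_k-\Delta_{k+1})/m_L,\qquad \|g^k\|\,\|d^k\|\le(\beta/\alpha)v_k .
$$

In (3.2), take for $z$ the point of $S$ nearest to $\hat x^k$, and multiply by $\|d^k\|$. This gives

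$$
\Delta_k\|d^k\|\le v_k\Big(\|d^k\|+\frac\beta\alpha\operatorname{dist}(\hat x^k,S)\Big)\le c\,(\Delta_k-\Delta_{k+1})\,R_k\Delta_k^\rho .
$$

The last inequality uses Proposition 2.1 and $\|d^k\|\le c\Delta_k^{1/2}\le c\Delta_k^\rho$. By concavity, $\rho\Delta_k^{\rho-1}(\Delta_k-\Delta_{k+1})\le\Delta_k^\rho-\Delta_{k+1}^\rho$. Hence

$$
\|\hat x^{k+1}-\hat x^k\|\le c\,R_k\,(\Delta_k^\rho-\Delta_{k+1}^\rho). \tag{3.5}
$$

This is trivial when the center does not move, so it holds for all $k$. It implies $R_{k+1}\le R_k\exp\big(c(\Delta_k^\rho-\Delta_{k+1}^\rho)\big)$, and thus $R_k\le R_0\exp(c\Delta_0^\rho)$. Now sum (3.5). ∎

The two propositions combine to give the main result.

**Theorem 3.1.** *Assume (A). If Algorithm 3.1 stops, its last center minimizes $f$. Suppose that it does not stop, and that $\delta_k\to0$ or there are infinitely many descent steps. Then $f(\hat x^k)$ is nonincreasing, and exactly one of the following holds.*

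- *(a) The centers converge to a minimizer of $f$.*
- *(b) The function $f$ has no minimizer, $\|\hat x^k\|\to\infty$, and $f(\hat x^k)\downarrow\inf f$.*
- *(c) The centers converge to a point that is not a minimizer, and $\sup_ku_k=\infty$.*

*Proof.* At termination $d^k=g^k=0$ and $v_k\le0$, so (3.2) gives optimality.

Let the run be infinite, and let $S=\{x\mid f(x)\le\bar f\}$. If $S$ is empty, then $\bar f=\inf f$ is not attained and the centers have no cluster point. This is (b).

Otherwise the centers converge to some $\bar x$, by Proposition 3.2. We claim that $\liminf v_k=0$. If there are infinitely many descent steps, then $v_k$ is summable over them by (3.4). If there are finitely many, then $\delta_k\to0$, and the claim follows from $0\le v_k\le\vartheta_k+\hat\epsilon_k$, (3.1) and Proposition 3.1.

If the weights are bounded, then $\|g^k\|^2\le cv_k$ by (3.3). Passing to the limit in (3.2) along a subsequence with $v_k\to0$ gives $f(\bar x)\le f(z)$ for all $z$. Thus (a) or (c) holds. ∎

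**Remark 3.1.** If $M_k=M$ for all $k$, the classical Fejér argument [4] can replace Propositions 2.1 and 3.2. For $z\in S$, (3.2) gives $\|\hat x^{k+1}-z\|_M^2\le\|\hat x^k-z\|_M^2+2v_k/u_{\min}$ at descent steps, and the last terms are summable. So the centers are bounded, and taking a cluster point for $z$ proves convergence. For varying $M_k$ this argument needs summable increases of the metric, which convergence of $M_k$ does not guarantee. □

**3.3. Updating the weights.** Define

$$
e_k=\hat l_k+\hat\epsilon_k-f_{V^{k+1}}(\hat x^k),\qquad \tau_k=\vartheta_k+\hat\epsilon_k-\|d^k\|_{H_k}^2 .
$$

By (3.1) and (3.3), $\tau_k\ge v_k-\|d^k\|_{H_k}^2\ge0$. We consider two conditions on the weights.

**(W1)** The weights are bounded.

**(W2)** We have $u_{k+1}\le10u_k$ for all $k$. Moreover, for a fixed $\theta>0$, an increase $u_{k+1}>u_k$ occurs only if
$$
e_k>\min\Big\{\theta,\ \min_{j\le k}(\|g^j\|+\tau_j)\Big\}.
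$$

**Corollary 3.1.** *Assume (A), $\delta_k\to0$, and either (W1) or (W2). Then every infinite run satisfies (GC).*

*Proof.* We must exclude (c), which is immediate under (W1). Suppose that (W2) and (c) hold. Let $\bar x$ be the limit of the centers, and choose $z$ with $f(z)<f(\bar x)$. By (3.2),

$$
0<f(\bar x)-f(z)\le\tau_j+c\|g^j\|\qquad\text{for all }j.
$$

So the thresholds in (W2) are at least some $\theta'>0$.

By step 1 and convexity,

$$
\tfrac12\|d^k\|_{H_k}^2\le f_{W^{k+1}}(\hat x^k)-f_{W^{k+1}}(x^{k+1})\le\|\nabla f_{W^{k+1}}(\hat x^k)\|\,\|d^k\|.
$$

These gradients are bounded, so $\|d^k\|\le c/u_k$. Since $(f-f_{V^{k+1}})(x^{k+1})\le\delta_k$, (2.1) and (3.1) give

$$
e_k\le\hat\epsilon_k+\delta_k+\Lambda\|d^k\|\le o(1)+c/u_k .
$$

For large $k$, the weight can therefore rise only when $u_k\le2c/\theta'$, and then at most tenfold. The weights are bounded, contrary to (c). ∎

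**Remark 3.2.** The metric and weight rule of [12, Section 4] satisfy (A) and (W2). There $M_k$ has the blocks $I-\mathcal Q/u_k$ and $I$, with $u_{\min}>\|\mathcal Q\|$, which gives (A). The weight is raised at most tenfold, and only if $e_k$ exceeds a running threshold that starts at some $\theta_0>0$. This threshold drops only at null steps $j$. It drops either to a value of at least $\|g^j\|+\tau_j$, or, when $\|d^j\|_{M_j}>1$, to $\vartheta_j+\hat\epsilon_j\ge u_{\min}$. So (W2) holds with $\theta=\min\{\theta_0,u_{\min}\}$. □

**3.4. Tolerances with a positive limit.** For $\delta_k\downarrow\delta>0$, Lin makes the following assumption, called (A5) in [12]. If the run is infinite and all steps from $N$ on are null, then

$$
\hat l_k-f_{W^k}(\hat x^N)\ge2\delta/(1-m_L)\qquad\text{for all }k>N. \tag{3.6}
$$

**Corollary 3.2.** *Assume (A), (W1), $\delta_k\downarrow\delta>0$ and (A5). Then every infinite run has infinitely many descent steps and satisfies (GC).*

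*Proof.* Suppose that all steps from $N$ on are null. Once $\delta_k\le10\delta$, the center is evaluated at most once more, so $\hat l_k$ is eventually constant. Step 1 gives $f_{W^{k+1}}(x^{k+1})\le f_{W^{k+1}}(\hat x^N)$. Hence (3.6) yields $\vartheta_k\ge2\delta/(1-m_L)$ for large $k$, contradicting Proposition 3.1. Now apply Theorem 3.1. ∎

Theorem 3.2 of [12] assumes convergent metrics, capped weights, (A5) and one further condition that we do not need. It asserts optimality at termination, the alternative in (GC) when there are infinitely many descent steps, and $2\delta/(1-m_L)$-optimality of the last center otherwise. Theorem 3.1 and Corollary 3.2 prove all three assertions, and show that the third case never occurs when $\delta>0$.

## 4. A counterexample with unbounded weights

In the statement of [12, Algorithm 3.1], a null step may raise the weight up to tenfold whenever

$$
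e_k>\theta_{k+1}:=\min\{\theta_k,\ \vartheta_k+\hat\epsilon_k\},\qquad\theta_0=\infty. \tag{4.1}
$$

The value suggested there is

$$
u_{k+1}=\min\big\{10u_k,\ 2u_k\big(1+(l_{k+1}+\epsilon_{k+1}-\hat l_k)/\vartheta_k\big)\big\}. \tag{4.2}
$$

We show that this rule does not exclude (c).

**Example 4.1.** Consider the problem of finding the correlation matrix nearest to $B=\operatorname{Diag}(2,0)$. Thus $n=m=a=2$, $\mathcal Q=I$, $C=-B$, $\mathcal A(X)=(X_{11},X_{22})^T$ and $b=(1,1)^T$. The identity matrix is strictly feasible and lies in the range of $\mathcal A^*$, so the standing assumptions of [12] hold. We have $B\in\mathcal W$ and

$$
G(B;y)=-\operatorname{Diag}(y),\qquad f(B;y)=2+|y_1-y_2|,\qquad f_B(X;y)=2+y_2-y_1+\tfrac12\|X-B\|^2 .
$$

Start at $\hat x^0=(B;0,1)$. This point is not optimal, since $f(\hat x^0)=3$ and $f(B;0,0)=2$. Let the first evaluation be exact, so that $\hat l_0=3$, $\hat\epsilon_0=0$ and $\mathcal W_0=\{B\}$. Take any admissible $m_L$, and set

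$$
M_k=I,\qquad u_{\min}=2,\qquad u_0=100,\qquad \delta_k=2\sqrt{2\cdot10^{-k-2}} .
$$

Suppose that the center and its estimates are unchanged at iteration $k$, that $B\in\mathcal W_k$, and that $u_k=10^{k+2}$. Put $\sigma=\sqrt{2/u_k}<1/7$ and $\kappa=\sqrt{1-\sigma^2}$, so that $\delta_k=2\sigma$.

The function $L_k(\cdot,B)$ is minimized at $x'=(B;1/u_k,1-1/u_k)$. The matrix $G(x')$ is diagonal, and its first diagonal entry exceeds the second by $\kappa^2$. So every $W\in\mathcal W\setminus\{B\}$ satisfies

$$
\min_xL_k(x,W)\le L_k(x',W)<L_k(x',B).
$$

Hence $W^{k+1}=B$, $x^{k+1}=x'\ne\hat x^k$, $f(x')=f_B(x')=3-\sigma^2$ and $\vartheta_k=\sigma^2$.

Let the evaluation return $\xi=(\kappa,\sigma)^T$. Its Rayleigh quotient lies at distance $\kappa^2\sigma^2$ from the larger eigenvalue and at distance $\kappa^4$ from the smaller one. So $\xi$ is a Ritz vector. Its residual is $\kappa^3\sigma$, which gives $\epsilon_{k+1}=2\kappa^3\sigma\le\delta_k$. Since $2\kappa^3\ge1$ and $\sigma<1/7$,

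$$
l_{k+1}+\epsilon_{k+1}=3-\sigma^2-2\kappa^2\sigma^2+2\kappa^3\sigma\ge3-3\sigma^2+\sigma\ge3+4\sigma^2 .
$$

The step is therefore null, and the center is not evaluated again because $\hat\epsilon_k=0$. Moreover $e_k=2\sigma^2>\vartheta_k\ge\theta_{k+1}$, so (4.1) holds, and (4.2) gives $u_{k+1}=10u_k$. Finally, $B=W^{k+1}\in\mathcal W_{k+1}$.

By induction the algorithm never stops and never leaves the nonoptimal center $\hat x^0$, although $\delta_k\to0$ and $M_k$ is constant. This refutes [12, Theorem 3.1] as printed. □

The faulty step is in Case 1 of the proof of [12, Proposition 3.5], which infers $g^k\to0$ from $u_k\|d^k\|^2\to0$. In the example, $u_k\|d^k\|^2=2/u_k$ while $\|g^k\|=\sqrt2$.

## 5. Conclusion

Under (A) and with vanishing tolerances, the inexact spectral bundle method converges globally unless unbounded weights stall it at a nonoptimal point. This can happen under the rule printed in Lin's algorithm. It cannot happen under the cap or the safeguard used elsewhere in [12]. The proof consists of the gradient inequality (3.2), one estimate for each kind of step, and Proposition 2.1. We have not revisited the results of [12] on primal solutions or its error bound under a Slater type condition.
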